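# A short convergence proof for non-monotone pattern search under a sharp parameter condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Amini, Kimiaei and Khotanlou [Int. J. Comput. Math. 96 (2019), pp. 33–50] concerns a non-monotone strong pattern search for a continuously differentiable system of equations. It asserts that the least-squares gradients tend to zero if the initial level set and the search directions are bounded. First, we prove this assertion whenever two parameters of the method satisfy $\eta_{\max}\beta\le1$, using one elementary lemma and the mean value theorem. Second, we show that it is false whenever $\eta_{\max}\beta>1$, since the method can then cycle on $F(x)=x$. The proof therefore covers all parameter values for which the published statement is true. Third, for $\eta_{\max}<1$ and any $\beta>1$, the argument extends to every bounded run with bounded directions and vanishing step-sizes.

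**Keywords:** Nonlinear equation; pattern search; non-monotone technique; global convergence; counterexample

**AMS subject classifications:** 90C30; 90C56; 65K05

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The problem of interest is the system

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

which is approached through the least-squares problem

$$\min_{x\in\mathbb R^n} f(x):=\tfrac12\|F(x)\|^2. \tag{2}$$

Pattern search methods treat (2) by comparing values of $f$ on a lattice. Torczon [12] developed their convergence theory in the monotone case; see [5,8] for surveys. Gasparo *et al.* [6] combined them with the non-monotone rule of Grippo *et al.* [7]. Amini *et al.* [2] then proposed an adaptive version of the rule of Ahookhosh and Amini [1].

The main result of [2], Theorem 4.11, states that $\|\nabla f(x_k)\|\to0$ for the strong version of that method. It comes after ten preparatory results, including a backward induction through the stored function values, a lower-limit theorem and a summability lemma. These in turn quote the lattice theorem and the descent estimates of [12], and a stationarity criterion of Lucidi and Sciandrone [10].

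Recent analyses of max-type rules use other hypotheses. Ding *et al.* [4] bound the time that direct search needs to reach a first small gradient, assuming sufficient decrease and a Lipschitz gradient. Liu *et al.* [9, Lemma 3.2] give a short proof that the function values converge once the steps vanish, but they obtain stationarity from an assumed relative error bound. Sufficient decrease, a Lipschitz gradient and a relative error bound are not among the hypotheses of [2], and we assume none of them.

**Theorem 4.11 of [2] is false in its printed generality**, because the reference value of the method can exceed all the stored function values. It is true exactly for the parameters with $\eta_{\max}\beta\le1$, and for these we prove it with no additional assumption. The proof rests on one observation. Near a non-stationary point, the method takes a block of consecutive descent steps with a single step-size $\Delta$, and the length of the block is of order $1/\Delta$. The memory lags behind by only $N$ steps. So the largest stored value drops by a fixed amount, which cannot happen infinitely often. We need neither a lower-limit theorem, nor convergence of $\{f(x_k)\}$, nor a summability lemma, nor a lattice common to different step-sizes.

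Several ingredients are classical. Monotonicity of the largest stored value comes from [7], and the maximum over accepted points also appears in [4]. Counting lattice points is as in [12]. Comparing the decrease of $f$ with the distance travelled underlies the monotone theorems of [8,12] and goes back to trust-region theory [11]. Our contributions are the block estimate (11), which replaces the intermediate results listed above, and the sharp parameter condition. We know [6] only through its description in [2] and have not compared its proofs with ours.

*Notation.* The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. We write $f_k:=f(x_k)$ and $\nabla f_k:=\nabla f(x_k)$. A *lattice* is a set $z+A\mathbb Z^n$ with $A$ non-singular. It has finitely many points in any bounded set.

*Organization.* Sections 2 and 3 describe the method and the assumptions. Section 4 contains the convergence proofs, and Section 5 treats the case $\eta_{\max}\beta>1$. Section 6 concludes.

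## 2. The generalized pattern search method

We use the framework of [2,12].

**Definition 2.1:** The *basis matrix* is a fixed non-singular matrix $B\in\mathbb R^{n\times n}$.

**Definition 2.2:** A *generating matrix* is a matrix $C_k=[M_k\ \ {-M_k}\ \ L_k]\in\mathbb Z^{n\times p}$, where $M_k$ belongs to a fixed finite set $\mathcal M$ of non-singular integer matrices and $L_k$ has a zero column. The columns of $B[M_k\ \ {-M_k}]$ are the *poll directions*.

At an iterate $x_k$ with step-size $\Delta_k>0$, the exploratory moves return a step $d_k$, which is a column of $\Delta_kBC_k$. Put

$$\mu_k:=\min\{f(x_k+\Delta_kv)\mid v\text{ is a poll direction}\}.$$

Given a reference value $\Lambda_k$, the step must satisfy one of the following hypotheses.

**(W)** *Weak moves:* if $\mu_k<\Lambda_k$, then $f(x_k+d_k)<\Lambda_k$.

**(S)** *Strong moves:* if $\mu_k<\Lambda_k$, then $f(x_k+d_k)\le\mu_k$.

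These are Procedures 3 and 4 of [2], read as conditions on $d_k$ in the manner of [12]. The monotone method has $\Lambda_k=f_k$.

## 3. The non-monotone strategy

Fix an integer $N\ge1$ and numbers $\beta>1$ and $0\le\eta_{\min}\le\eta_{\max}\le1$. The strategy of [2] starts from

$$f_{l(k)}:=\max_{0\le j\le m(k)}f_{k-j}, \tag{3}$$

where $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,N\}$. With $\Theta_k:=f_{l(k)}/f_k$ and $\eta_k\in[\eta_{\min},\eta_{\max}]$, it sets

$$\Lambda_k:=f_k+\hat\eta_k\,(f_{l(k)}-f_k),\qquad
\hat\eta_k:=\begin{cases}\eta_k/\Theta_k&\text{if }\Theta_k\ge\beta,\\ \eta_k\Theta_k&\text{otherwise.}\end{cases} \tag{4}$$

As in [2], we consider infinite runs with $f_k>0$. If $f_k=0$, then (1) has been solved.

> **Algorithm 1** (Algorithm 2 of [2], without the stopping test)
>
> Take $x_0\in\mathbb R^n$, $\Delta_0>0$, $\theta\in(0,1)$ and $\Lambda_0=f_0$. For $k=0,1,\dots$:
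>
> 1. Choose $C_k$ and a step $d_k$.
> 2. If $f(x_k+d_k)<\Lambda_k$, the iteration is *successful*. Set $x_{k+1}:=x_k+d_k$ and $\Delta_{k+1}:=\lambda_k\Delta_k$, and compute $\Lambda_{k+1}$ from (3) and (4).
> 3. Otherwise it is *unsuccessful*. Set $x_{k+1}:=x_k$ and $\Delta_{k+1}:=\theta\Delta_k$, and carry over $m(k)$, $\eta_k$, $f_{l(k)}$ and $\Lambda_k$ unchanged.

The strong version, **NMSPS-N**, uses (S) and $\lambda_k=1$. The weak version, **NMWPS-N**, uses (W), and its factors $\theta$ and $\lambda_k\ge1$ are integer powers of a fixed rational number $\tau>1$.

List the *accepted points* in order, repetitions included: first $x_0$, then $x_{j+1}$ for each successful $j$. The *memory* at iteration $k$ consists of the last $N+1$ points accepted before that iteration begins, or all of them if there are fewer. Define

$$W_k:=\text{the largest value of } f \text{ on the memory at iteration } k.$$

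The memory contains every point that occurs in (3). An unsuccessful iteration changes none of $f_k$, $f_{l(k)}$, $\Lambda_k$ and $W_k$. Hence, for all $k$,

$$f_k\le f_{l(k)}\le W_k\qquad\text{and}\qquad f_k\le\Lambda_k. \tag{5}$$

This remains true if the maximum in (3) is taken over accepted points only, so our results cover that reading as well.

We refer to the following assumptions.

**(H1)** The set $L(x_0):=\{x\mid f(x)\le f_0\}$ is bounded.

**(H2)** Some compact convex set on which $F$ is continuously differentiable contains $L(x_0)$.

**(H3)** Every successful iteration satisfies $f_{k+1}<W_k$.

The first two are those of [2]. Since $F$ is continuously differentiable on $\mathbb R^n$, (H2) follows from (H1) and will not be listed again. The next lemma shows when (H3) is automatic.

**Lemma 3.1:** *A run of Algorithm 1 satisfies* (H3) *in each of the following cases:*

(P1) *$\hat\eta_k\le1$ for all $k$. This holds whenever $\eta_{\max}\beta\le1$.*

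(P2) *$f_{k+1}\le f_k$ for all $k$.*

**Proof:** Both branches of (4) give $\hat\eta_k\le\eta_{\max}\beta$. Let $k$ be successful. In case (P1), $f_{k+1}<\Lambda_k\le f_{l(k)}\le W_k$. In case (P2), the claim is clear if $f_k<W_k$. If $f_k=W_k$, then (4) and (5) give $\Lambda_k=W_k$, so $f_{k+1}<W_k$. ∎

## 4. Convergence analysis

One lemma serves both versions of the method.

**Lemma 4.1:** *Suppose that a run of Algorithm 1 satisfies* (H1) *and* (H3). *Then $\{W_k\}$ converges and $x_k\in L(x_0)$ for all $k$. If, moreover, $x_k$ lies in a fixed lattice for all large $k$, then $\Delta_k\to0$.*

**Proof:** By (H3), $\{W_k\}$ is non-increasing. Thus $0\le f_k\le W_k\le f_0$, which gives the first two claims.

In the lattice case, the bounded sequence $\{x_k\}$ takes finitely many values. So does $\{W_k\}$, which is therefore constant from some index $K$ on. By (H3), $N+1$ further successful iterations would fill the memory with values below $W_K$. Hence all but finitely many iterations are unsuccessful, and $\Delta_k\to0$. ∎

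We first treat the weak version, which is the subject of [2, Theorem 4.9]. The passage to the limit along unsuccessful iterations is standard, cf. [3]. This result is not used in the proof of the main theorem.

**Theorem 4.2:** *If a run of NMWPS-N satisfies* (H1) *and* (H3), *then $\liminf_{k\to\infty}\|\nabla f_k\|=0$.*

**Proof:** Suppose that $\inf_k\Delta_k>0$. A non-zero accepted step $d_k$ joins two points of $L(x_0)$, and $B^{-1}d_k/\Delta_k$ is a non-zero integer vector. So $\Delta_k\le\|B^{-1}\|\operatorname{diam}L(x_0)$. For such steps, the powers $\Delta_k/\Delta_0$ of $\tau$ therefore take finitely many rational values. If $q$ is a common denominator, all iterates lie in $x_0+(\Delta_0/q)B\mathbb Z^n$. Lemma 4.1 then gives $\Delta_k\to0$, a contradiction.

Hence $\inf_k\Delta_k=0$. Only unsuccessful iterations reduce the step-size, so $\Delta_k\to0$ along a sequence of such iterations. Pass to a subsequence on which $x_k\to x_*$ and $M_k=M$ is constant. By (W) and (5),

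$$f(x_k+\Delta_kv)\ge\Lambda_k\ge f_k$$

for every column $v$ of $\pm BM$. The mean value theorem gives $\nabla f(x_*)^{\mathrm T}v\ge0$ in the limit. Thus $(BM)^{\mathrm T}\nabla f(x_*)=0$, and so $\nabla f(x_*)=0$. ∎

We now come to the main theorem.

**Theorem 4.3:** *Suppose that a run of NMSPS-N satisfies* (H1) *and* (H3), *and that the columns of the matrices $C_k$ are uniformly bounded. Then*

$$\lim_{k\to\infty}\|\nabla f_k\|=0. \tag{6}$$

**Proof:** (a) *The step-sizes tend to zero.* Otherwise only finitely many iterations are unsuccessful, and $\Delta_k=\Delta_K$ for all $k$ from some $K$ on. These iterates lie in $x_K+\Delta_KB\mathbb Z^n$, which contradicts Lemma 4.1.

(b) *The gradients tend to zero.* Since $\{x_k\}$ is bounded and $\nabla f$ is continuous, it suffices to exclude a limit point $x_*$ with $\nabla f(x_*)\ne0$. Suppose that there is one. For each $M\in\mathcal M$, the matrix $BM$ is non-singular, so some column $v_M$ of $\pm BM$ satisfies $\nabla f(x_*)^{\mathrm T}v_M<0$. As $\mathcal M$ is finite, there are $c,r>0$ such that

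$$\nabla f(z)^{\mathrm T}v_M\le-c\qquad\text{for all }M\in\mathcal M\text{ and }\|z-x_*\|\le2r. \tag{7}$$

Let $b$ bound the norms of the columns of all $BC_k$. By (a), there are arbitrarily large $k$ with

$$\|x_k-x_*\|\le r\qquad\text{and}\qquad J:=\left\lfloor\frac{r}{b\Delta_k}\right\rfloor\ge N. \tag{8}$$

Fix such a $k$ and let $k\le j<k+J$. The step-sizes never increase, so

$$\|x_j-x_*\|+b\Delta_j\le r+Jb\Delta_k\le2r. \tag{9}$$

Hence (7) holds on the segment from $x_j$ to $x_j+\Delta_jv_{M_j}$. The mean value theorem and (5) give

$$\mu_j\le f_j-c\Delta_j<\Lambda_j. \tag{10}$$

By (S), each of these $J$ iterations is successful, keeps the step-size $\Delta_k$, and lowers $f$ by at least $c\Delta_k$. The memory at iteration $k+J$ is therefore $x_{k+J-N},\dots,x_{k+J}$, and $W_{k+J}=f_{k+J-N}$. Consequently,

$$W_k-W_{k+J}\ \ge\ f_k-f_{k+J-N}\ \ge\ c\,(J-N)\Delta_k\ \ge\ c\left(\frac rb-(N+1)\Delta_k\right). \tag{11}$$

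Let $k\to\infty$ through the indices satisfying (8). The left side tends to $0$ because $\{W_k\}$ converges. The right side tends to $cr/b>0$, a contradiction. ∎

Lemma 3.1 now yields the statement of [2, Theorem 4.11] in the following parameter range.

**Corollary 4.4:** *Let $\eta_{\max}\beta\le1$. If* (H1) *holds and the columns of the matrices $C_k$ are uniformly bounded, then every run of NMSPS-N satisfies* (6).

**Remark 4.1:** The experiments of [2] use $\eta_k\le10^{-3}$ and $\beta$ equal to one plus the machine precision. These values lie in the range of Corollary 4.4. By (P1), the corollary also holds for all parameters if $\hat\eta_k$ is replaced by $\min\{\hat\eta_k,1\}$.

**Remark 4.2:** The statement in [2] also imposes a positive lower bound on the column norms. Since $C_k$ has a zero column, this can only refer to the non-zero columns. For those it holds automatically, as they are integer vectors.

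## 5. Sharpness of the parameter condition

The following example satisfies the hypotheses of [2, Theorem 4.11] and violates its conclusion.

**Proposition 5.1:** *Let $\eta_{\max}\beta>1$, and let $N\ge1$ and $\theta\in(0,1)$ be arbitrary. For $n=1$, $F(x)=x$, $B=1$ and $C_k=[1\ \ {-1}\ \ 0]$, there is a run of NMSPS-N with constant step-size and $|\nabla f_k|\ge1$ for all $k$.*

**Proof:** Choose $t>1$ with $1/\eta_{\max}<t^2<\beta$. Take $x_0=t$, $\Delta_0=t+1$, $\eta_k=\eta_{\max}$ and $m(k)=\min\{k,N\}$. Let $d_k$ always lead to the better of the two poll points, so that (S) holds. We show by induction that every iteration is successful and that the iterates alternate between $t$ and $-1$.

(i) If $x_k=t$, then $\Lambda_k=f_{l(k)}=f_k=t^2/2$. The poll points are $-1$ and $2t+1$. The better one is $-1$, and it is accepted because $f(-1)=1/2<\Lambda_k$.

(ii) If $x_k=-1$, then $f_{l(k)}=t^2/2$ and $\Theta_k=t^2<\beta$. Hence $\hat\eta_k=\eta_{\max}t^2>1$ and $\Lambda_k>t^2/2$. The poll points are $t$ and $-t-2$. The better one is $t$, and it is accepted.

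Since $\nabla f(x)=x$, the claim follows. ∎

For a numerical instance, take $\eta_k=1/2$, $\beta=3$ and $t=3/2$.

| $k$ | $x_k$ | $\Delta_k$ | $f_k$ | $\hat\eta_k$ | $\Lambda_k$ | $f(x_k+d_k)$ |
|---|---|---|---|---|---|---|
| even | $3/2$ | $5/2$ | $9/8$ | $1/2$ | $9/8$ | $1/2$ |
| odd | $-1$ | $5/2$ | $1/2$ | $9/8$ | $77/64$ | $9/8$ |

The example never uses the zero column, so it does not depend on the reading in Remark 4.2. It also contradicts [2, Corollary 4.8], which asserts that $\Delta_k\to0$. With $\lambda_k=1$ and $\theta=1/2$ it is a run of NMWPS-N, so (H3) cannot be dropped from Theorem 4.2 either.

For $\eta_{\max}<1$, the conclusion survives on every bounded run whose step-sizes do vanish.

**Proposition 5.2:** *Let $\eta_{\max}<1$ and $\beta>1$. Suppose that, in a run of NMSPS-N, the iterates and the columns of the matrices $C_k$ are uniformly bounded and $\Delta_k\to0$. Then* (6) *holds.*

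**Proof:** Part (b) of the proof of Theorem 4.3 uses (H1) and (H3) only through three facts: $\{x_k\}$ is bounded, $\Delta_k\to0$, and $\{W_k\}$ converges. It remains to check the last one.

If there are finitely many successful iterations, $W_k$ is eventually constant. Otherwise, $x_{k+1}$ and the points of the memory at iteration $k$ are linked by at most $N+1$ steps, whose lengths tend to zero as $k\to\infty$. Uniform continuity of $f$ on bounded sets gives $W_k-f_k\to0$ and $f_{k+1}-f_k\to0$.

Fix $a>0$. For all large $k$, we have $W_k-f_k\le(1-\eta_{\max})a/2$ and $f_{k+1}-f_k\le a/2$. There are two cases.

(i) If $W_k\ge a/2$, then $f_k\ge\eta_{\max}W_k$, so $\hat\eta_k\le\eta_{\max}\Theta_k\le1$. Hence $f_{k+1}\le\Lambda_k\le W_k$ and $W_{k+1}\le W_k$.

(ii) If $W_k<a/2$, then $f_{k+1}<a$, so $W_{k+1}<a$.

Thus $\max\{W_k,a\}$ is eventually non-increasing and converges. It differs from $W_k$ by at most $a$, so $\limsup W_k-\liminf W_k\le a$. Since $a$ is arbitrary, $\{W_k\}$ converges. ∎

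## 6. Concluding remarks

As a statement about all admissible problems and runs, the main theorem of [2] holds if and only if $\eta_{\max}\beta\le1$. In that range, its proof reduces to counting points on a single lattice and following a single block of descent steps. Outside that range the method can cycle, and capping $\hat\eta_k$ at one restores the theorem. We have not determined whether Proposition 5.2 extends to $\eta_{\max}=1$.
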